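# Multicast Beamforming for Viterbi Receivers: Attaining the Relaxation Bound on Flat Channels, and Missing It under Worst-Case Multipath

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sidiropoulos, Davidson and Luo used semidefinite relaxation (SDR) to bound the power needed for multicast beamforming. They extended the method to multipath channels by taking received pulse energy as the figure of merit of a Viterbi equalizer. We use the equalizer's minimum distance instead, and let the transmitter pass its single uncoded stream through a time-invariant $K$-tap filter at each antenna.

For frequency-flat channels, any finite constellation, and any sufficiently large number $M$ of users, we prove that $\lfloor\sqrt M\rfloor$ taps attain the SDR bound exactly, and that fewer do not suffice in the worst case. With $K$ taps the worst-case gap is $\Theta(M^{1/K})$. The main tool is that a random channel with $K$ i.i.d. Rayleigh taps meets the matched filter bound exactly, except with probability exponentially small in $K$.

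Under $L$-tap multipath, for a fixed constellation, the worst-case ratio of energy to squared minimum distance is $\exp(\Theta(\sqrt L))$. For large square $q$-QAM the constant in the exponent is asymptotic to $2\sqrt{\ln q}$. Energy-based design can waste a factor of this order, and on some channels no transmit filter comes closer to the SDR value.

**Keywords:** Multicasting, semidefinite relaxation, delay diversity, sequence estimation, minimum distance, matched filter bound

## I. Introduction

Suppose that an antenna array sends one symbol stream to $M$ receivers whose channels it knows. Sidiropoulos, Davidson and Luo [13] asked for the beamformer of least power that gives each receiver a prescribed quality of service (QoS). They showed that the problem is NP-hard and bounded its value from below by SDR. The best beamformer can exceed this bound by a factor of order $M$ [10]. In [13], such a loss is accepted in exchange for transmitting a single stream, since a covariance of higher rank would ordinarily be realized with several independent streams.

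Section VI of [13] gives the receivers Viterbi equalizers to cope with multipath, and measures their performance by the energy of the received pulse. This raises two questions. If the receivers can equalize, how much can a single-stream transmitter gain by dispersing its own signal in time? And how reliable is pulse energy as a substitute for the minimum distance, which governs the equalizer's error exponent [6]?

We answer both questions in the worst case. On flat channels, a randomly rotated factor of the SDR solution, used as a bank of filters, closes the entire gap. On multipath channels, the energy criterion can be wrong by a factor exponential in the square root of the channel length, and no worse.

*Organization:* Section II states the problem and reviews earlier work. Section III gives a test under which distance equals energy. Section IV presents the algorithm, and Section V determines the filter length required. Section VI treats multipath, and Section VII concludes. The longer proofs are in the Appendices.

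*Notation:* A tap vector $(g_0,\dots,g_{K-1})$ is identified with the polynomial $g(z)=\sum_k g_kz^k$. An integral without limits is an average over the unit circle, so $\|g\|^2=\sum_k|g_k|^2=\int|g|^2$. We write $j=\sqrt{-1}$, $x_+=\max(x,0)$ and $\ln^+x=(\ln x)_+$. The optimal value of a problem is $\beta(\cdot)$. The constants $C_0,C_1,C_2,M_0$ are absolute.

## II. Data Model and Problem Statement

The symbols are white and zero-mean. They come from a constellation of $q\ge2$ complex points with minimum spacing $1$ and diameter $D$. An *error sequence* is a nonzero polynomial $v$ whose coefficients are differences of constellation points. Its nonzero coefficients therefore have modulus in $[1,D]$. The minimum distance of a scalar channel $g$ is

$$d(g):=\inf_v\|vg\|.$$

A single symbol error gives the *matched filter bound* $d(g)\le\|g\|$. The inequality can be strict: the unit-energy channel $g=(1,\sqrt2,1)/2$ has $\|(1-z)g\|^2=2-\sqrt2$.

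The transmitter has $N$ antennas and uses the filter $\mathbf W=[\mathbf w_0,\dots,\mathbf w_{K-1}]\in\mathbb C^{N\times K}$. Its power is proportional to $\|\mathbf W\|_F^2$. User $i$ has a nonzero channel with vector taps $\mathbf h_i^{(0)},\dots,\mathbf h_i^{(L-1)}$, and sees the scalar channel

$$g_i(z)=\sum_{k,\ell}\mathbf w_k^H\mathbf h_i^{(\ell)}z^{k+\ell}.$$

Given targets $c_i>0$, the design problem is

$$\mathcal V_K:\qquad \min_{\mathbf W}\ \|\mathbf W\|_F^2\quad\text{subject to}\quad d(g_i)^2\ge c_i,\quad i=1,\dots,M.$$

For $K=L=1$ this is the QoS problem of [13]. Until Section VI the channels are flat, so $L=1$ and $g_i=\mathbf W^H\mathbf h_i$. The relaxation of [13] is

$$\mathcal Q_r:\qquad \min_{\mathbf X\succeq\mathbf 0}\ \operatorname{tr}\mathbf X\quad\text{subject to}\quad \mathbf h_i^H\mathbf X\mathbf h_i\ge c_i,\quad i=1,\dots,M.$$

Let $\mathcal R_K$ be this problem with the added constraint $\operatorname{rank}\mathbf X\le K$. Taking $\mathbf X=\mathbf W\mathbf W^H$ and using the matched filter bound gives

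$$\beta(\mathcal V_K)\ge\beta(\mathcal R_K)\ge\beta(\mathcal Q_r).\tag{1}$$

### A. Review of Related Work

Luo, Sidiropoulos, Tseng and Zhang [10] proved that the worst-case gap for $K=1$ is $\Theta(M)$. Wu, Ma and So [18] reduced it to $O(\sqrt M)$ by realizing rank-two covariances with the Alamouti code. This is the best earlier guarantee we know for uncoded rate-one linear transmission of complex symbols. The approach stops at rank two, because rate-one complex orthogonal designs do not exist in higher dimensions, although real ones do [15]. With channel coding, stochastic beamforming comes within a constant of the multicast capacity [18]. Another coded space-time scheme appears in [9]. Those results concern information rate.

The second inequality in (1) is well understood. It is an equality for $K\ge\lfloor\sqrt M\rfloor$ [8], and So, Ye and Zhang [14] analyzed Gaussian rounding to smaller ranks. We use both ideas. Our contribution concerns the first inequality, where error sequences of every length must be controlled.

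Deliberate time dispersion is known as delay diversity, and Winters [17] observed numerically that it can perform close to the matched filter bound. Ungerboeck [16] showed that the bound is met when the autocorrelation sidelobes have total modulus at most the main lobe. That condition does not cover long random channels, for which the ratio is typically of order $\sqrt K$.

Worst-case channels of small length were studied by Magee and Proakis [11] and by Anderson and Foschini [1]. Rajatheva [12] showed that their distance decreases strictly with length. We have not found the rate of decrease in the literature. Our analysis of it borrows from Borwein, Erdélyi and Kós [2], [3], who used subharmonicity and counting to determine how small a polynomial with restricted coefficients can be on an arc or interval.

## III. When Distance Equals Energy

Let $g\ne0$ have $K$ taps, and let $f$ be its minimum-phase equivalent. Thus $f$ has degree less than $K$, has no zeros in the open unit disc, satisfies $|f|=|g|$ on the circle, and has

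$$f_0=m(g):=\exp\int\ln|g|.$$

Put $\mu:=\max_{k\ge1}|f_k|$.

**Claim 1:** For every constellation, $d(g)\ge m(g)$. Moreover, $d(g)=\|g\|$ whenever

$$\mu\le f_0\quad\text{and}\quad f_0^2+(f_0-\mu)^2\ge\|g\|^2.\tag{2}$$

*Proof:* Shift the error sequence so that $a:=|v_0|\ge1$. We have $\|vg\|=\|vf\|$, and the first coefficient of $vf$ is $v_0f_0$. This gives the classical bound $d(g)\ge m(g)$.

If $v$ has only one nonzero coefficient, then $\|vg\|\ge\|g\|$. Otherwise, let $v_k$ be the second one. Coefficient $k$ of $vf$ is $v_kf_0+v_0f_k$, so

$$\|vg\|^2\ge a^2f_0^2+(f_0-a\mu)_+^2.$$

When $\mu\le f_0$, the right side is nondecreasing in $a\ge1$. By (2) it is at least $\|g\|^2$. □

**Claim 2:** Let $g\in\mathbb C^K$ have i.i.d. circular Gaussian taps, or be uniform on a sphere centered at the origin. Then (2) holds with probability at least $1-C_0e^{-K/C_0}$. On this event, $d(g)=\|g\|$ for all constellations simultaneously.

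The proof is in Appendix I. The first minimum-phase tap carries about a fraction $e^{-\gamma}\approx0.56$ of the energy, where $\gamma$ is Euler's constant. This is the familiar 2.5 dB loss of zero-forcing decision feedback. We show that every other tap is small. Two symbol errors then cost more than one, because $2e^{-\gamma}>1$.

## IV. Algorithm

Let $\mathbf X$ be feasible for $\mathcal R_K$.

1. Factor $\mathbf X=\mathbf B\mathbf B^H$ with $\mathbf B\in\mathbb C^{N\times K}$, padding with zero columns if necessary.
2. Draw a Haar-distributed $K\times K$ unitary matrix $\mathbf U$, and set $\mathbf W=\mathbf B\mathbf U$.
3. Accept $\mathbf W$ if every $g_i=\mathbf W^H\mathbf h_i$ satisfies (2). Otherwise, return to step 2.

Every candidate has power $\operatorname{tr}\mathbf X$ and received energies $\|g_i\|^2=\mathbf h_i^H\mathbf X\mathbf h_i\ge c_i$. By Claim 1, an accepted candidate is feasible for $\mathcal V_K$ without rescaling. Each $g_i$ is uniform on a sphere, so Claim 2 bounds the rejection probability by $MC_0e^{-K/C_0}$. Together with (1), this proves the following.

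**Claim 3:** For flat channels, any constellation, and $K\ge C_1\ln(2M)$,

$$\beta(\mathcal V_K)=\beta(\mathcal R_K).$$

Each draw of the algorithm is accepted with probability at least $1/2$.

We now recall the rank reduction argument of [8]. Suppose that $\mathbf B\mathbf B^H$ is optimal for $\mathcal Q_r$, where $\mathbf B$ has $r$ independent columns and $r^2>M$. Some nonzero Hermitian $\boldsymbol\Delta$ satisfies $\mathbf h_i^H\mathbf B\boldsymbol\Delta\mathbf B^H\mathbf h_i=0$ for all $i$. The matrix $\mathbf B(\mathbf I+t\boldsymbol\Delta)\mathbf B^H$ is feasible for small $|t|$, so optimality makes its trace independent of $t$. Moving $t$ until $\mathbf I+t\boldsymbol\Delta$ first becomes singular lowers the rank. Repeating this yields an optimum of rank at most $\sqrt M$.

**Corollary 1:** For flat channels, any constellation, and

$$K\ge\max\big\{C_1\ln(2M),\ \min(N,\lfloor\sqrt M\rfloor)\big\},$$

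we have $\beta(\mathcal V_K)=\beta(\mathcal Q_r)$. An optimal filter is obtained from an SDR optimum by rank reduction and, on average, at most two random rotations.

## V. The Number of Taps Required

Fix a constellation. Let $\rho(M,K)$ be the supremum of $\beta(\mathcal V_K)/\beta(\mathcal Q_r)$ over all flat instances with $M$ users and any number of antennas.

**Claim 4:** For every constellation:

(i) If $M\ge M_0$, then $\rho(M,K)=1$ if and only if $K\ge\lfloor\sqrt M\rfloor$.

(ii) For all $M,K\ge1$,

$$\frac{M^{1/K}}{22500}\le\rho(M,K)\le60\,M^{1/K}.$$

(iii) If $0<\varepsilon\le1$ and $K\ge C_2\varepsilon^{-2}\ln(2M)$, then $\rho(M,K)\le1+\varepsilon$.

The proof is in Appendix II.

*Remark 1:* By (ii), order $\ln M$ taps are necessary and sufficient for a bounded gap. The receiver's trellis has $q^{K-1}$ states. For fixed $q$ and $\varepsilon$, the shortest filter allowed in (iii) therefore needs only polynomially many states in $M$.

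*Remark 2:* Distance scales linearly with $\mathbf W$. The same ratios therefore hold for the max-min fair problem of maximizing $\min_i d(g_i)^2/c_i$ under a power budget.

## VI. The Case of Multipath Channels

Sections IV and V rely on the transmitter's ability to randomize the whole received pulse. Under multipath it controls only one factor of that pulse. Define

$$\delta_L:=\inf_{0\ne g\in\mathbb C^L}\frac{d(g)^2}{\|g\|^2},\qquad J:=\min_{0<t<1/2}\frac{\ln(2D/t)}{1-2t}.$$

**Claim 5:** Fix a constellation.

(i) Every $L$-tap channel satisfies $d(g)\ge\|g\|\exp\big(-\sqrt{2LJ+4J^2}\big)$.

(ii) For every $0<\kappa<\sqrt{\ln q}$ and all sufficiently large $L$, there are a unit-energy $L$-tap channel $g$ and an error sequence $v$ such that

$$\max_{|z|=1}|v(z)g(z)|\le e^{-\kappa\sqrt L}.$$

Consequently,

$$2\sqrt{\ln q}\le\liminf_{L\to\infty}\frac{\ln(1/\delta_L)}{\sqrt L}\le\limsup_{L\to\infty}\frac{\ln(1/\delta_L)}{\sqrt L}\le2\sqrt{2J}.\tag{3}$$

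The proof is in Appendix III. For square QAM we have $D\le\sqrt{2q}$, and the choice $t=1/\ln q$ gives $2J\le\ln q+O(\ln\ln q)$. The ratio of the two ends of (3) thus tends to one as $q\to\infty$.

The *energy design* of [13, Sec. VI] uses one tap and minimizes $\|\mathbf w\|^2$ subject to $\|g_i\|^2\ge c_i$.

**Corollary 2:** Fix a constellation and let $L\ge2$.

(i) Scale an optimal energy design just enough to meet the distance targets. Over $L$-tap instances, the worst-case ratio of its power to $\beta(\mathcal V_1)$ lies between $1/(4\delta_{L-1})$ and $1/\delta_L$, and hence is $\exp(\Theta(\sqrt L))$. The lower bound holds with two antennas and one user.

(ii) For $0<\kappa<\sqrt{\ln q}$ and all sufficiently large $L$, there is an $L$-tap instance in which the energy design and its relaxation have value $1$, while $\beta(\mathcal V_K)\ge e^{2\kappa\sqrt L}$ for every $K$.

*Proof:* The energy design costs at most $\beta(\mathcal V_1)$, and multiplying its power by $1/\delta_L$ meets all distance targets.

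For the lower bound, take one user with target $1$. Give antenna 1 the response $2g$, where $g$ has unit energy and $L-1$ taps. Give antenna 2 the response $z^{L-1}$. The received energy is $4|w_1|^2+|w_2|^2$, so the energy design and its relaxation both use antenna 1 alone. Meeting the distance target this way costs $1/(4d(g)^2)$, whereas antenna 2 meets it at power $1$. Taking the supremum over $g$ proves (i).

For (ii), take $N=M=1$, target $1$, and the channel of Claim 5(ii). Every transmit polynomial $w$ satisfies $d(wg)\le\|wvg\|\le e^{-\kappa\sqrt L}\|w\|$. □

## VII. Conclusions

For Viterbi receivers on flat channels, the SDR value of [13] is exactly the least power at which a single filtered stream can meet minimum-distance targets. For large $M$, the worst-case filter length needed is exactly $\lfloor\sqrt M\rfloor$. For multipath channels and a fixed constellation, the energy criterion can fail by a factor $\exp(\Theta(\sqrt L))$.

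These results concern minimum distance, and say nothing about Shannon rate. The constants from our proof of Claim 2 are large, so performance at practical sizes remains to be measured, although test (2) certifies any particular design. The best exponent in Claim 2 and the exact constant in (3) for a fixed constellation are left open.

## Appendix I: Proof of Claim 2

Condition (2) is invariant under scaling, so we may take the taps to be i.i.d. $\mathcal{CN}(0,1/K)$. We show that, outside an event of exponentially small probability,

$$\|g\|^2\le1.05,\qquad f_0\ge0.74,\qquad \mu\le0.03.\tag{4}$$

This suffices because $0.74^2+0.71^2>1.05$.

*Step 1: Averages over frequency.* Let $\xi\sim\mathcal{CN}(0,1)$, and let $\Phi$ be a real function with $\mathbb E e^{s|\Phi(\xi)|}<\infty$ for some $s>0$. For each $\theta$, the $K$ values $g(e^{j(\theta+2\pi k/K)})$ are independent copies of $\xi$. The quantity $K\int\Phi(g)$ is the average over $\theta$ of the sum of $\Phi$ at these values. Jensen's inequality gives

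$$\mathbb E\exp\Big(sK\int\Phi(g)\Big)\le\big(\mathbb Ee^{s\Phi(\xi)}\big)^K.$$

By Chernoff's argument, the probability that $\int\Phi(g)$ exceeds $\mathbb E\Phi(\xi)$ by a fixed positive amount is exponentially small in $K$.

Apply this to $|x|^2$ and to $-\ln|x|$, whose means are $1$ and $\gamma/2$. Since $e^{-\gamma/2}>0.749$, we obtain the first two inequalities in (4).

Next, put

$$\Phi_1(x)=|x|^2\,\mathbf 1\{|x|>b\},\qquad \Phi_2(x)=b^2\ln^+(a/|x|).$$

Choose the absolute constant $b>1$, and then $a\in(0,1)$, so that both means are below $10^{-5}$. Except with exponentially small probability,

$$\int\Phi_1(g)\le2\cdot10^{-5},\qquad\int\Phi_2(g)\le2\cdot10^{-5}.\tag{5}$$

*Step 2: A regularized spectral factor.* For $u\ge0$ with $\ln u\in L^2$, let

$$\mathcal O[u]=u\exp(j\mathcal H\ln u)$$

be the outer function of modulus $u$, where $\mathcal H$ is the conjugate-function operator. We use the following standard facts [7].

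- $\mathcal H$ is a contraction on $L^2$ and commutes with rotations.
- $\mathcal O$ is multiplicative, and $\mathcal O[u](0)=\exp\int\ln u$.
- $\mathcal O[|g|]=f$.

Let $u$ be $|g|$ clipped to the interval $[a,b]$, and set $G=\mathcal O[u]$. If $\tilde g$ gives rise to $\tilde u$ and $\tilde G$, then

$$\|G-\tilde G\|\le\|u-\tilde u\|+b\|\ln u-\ln\tilde u\|\le\Lambda\|g-\tilde g\|,\qquad\Lambda:=1+b/a.$$

Each Taylor coefficient $G_k$ is therefore a $\Lambda$-Lipschitz function of $g$.

Replacing $g(z)$ by $g(e^{j\theta}z)$ preserves its distribution and multiplies $G_k$ by $e^{jk\theta}$. Hence $\mathbb EG_k=0$ for $k\ge1$.

By Gaussian concentration [4], a real $\Lambda$-Lipschitz function of $g$ deviates from its mean by more than $t$ with probability at most $2e^{-Kt^2/\Lambda^2}$. Applying this to real and imaginary parts gives

$$\Pr\Big(\max_{1\le k<K}|G_k|>0.01\Big)\le4K\exp\Big(-\frac{10^{-4}K}{2\Lambda^2}\Big).\tag{6}$$

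*Step 3: Removing the regularization.* Define

$$\phi=\mathcal O[\min(1,|g|/a)],\qquad\chi=\mathcal O[\min(1,b/|g|)].$$

Both $f\chi$ and $G\phi$ equal $\mathcal O[\min(|g|,b)]$, so

$$f-G=f(1-\chi)-G(1-\phi).$$

An outer function $\psi$ with $|\psi|\le1$ and $\psi(0)>0$ satisfies

$$\|1-\psi\|^2\le2(1-\psi(0))\le2\int\ln(1/|\psi|).$$

Since $|G|\le b$, it follows from (5) that

$$\|G(1-\phi)\|^2\le2\int\Phi_2(g)\le10^{-4}.$$

For the other term, split the circle according to whether $|g|\le b$, and use $2\ln x\le x^2$:

$$\|f(1-\chi)\|^2\le2b^2\int\ln^+(|g|/b)+4\int\Phi_1(g)\le5\int\Phi_1(g)\le10^{-4}.$$

Thus $\|f-G\|\le0.02$. Outside the event in (6), we get $|f_k|\le0.03$ for $1\le k<K$. As $f_k=0$ for $k\ge K$, this completes (4). The excluded probabilities sum to at most $C_0e^{-K/C_0}$ for a suitable $C_0$. □

## Appendix II: Proof of Claim 4

Users may be duplicated, so examples with at most $M$ users suffice.

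*Part (i).* Choose $M_0$ so that $\lfloor\sqrt M\rfloor\ge C_1\ln(2M)$ for $M\ge M_0$. Sufficiency then follows from Corollary 1.

For necessity, let $N=r=\lfloor\sqrt M\rfloor$. Choose $r^2$ vectors $\mathbf u_i$ whose outer products form a basis of the Hermitian $r\times r$ matrices. Set

$$\mathbf S=\sum_i\mathbf u_i\mathbf u_i^H,\qquad\mathbf h_i=\mathbf S^{-1/2}\mathbf u_i,\qquad c_i=\|\mathbf h_i\|^2.$$

The matrices $\mathbf h_i\mathbf h_i^H$ form a basis and sum to $\mathbf I$. Every feasible $\mathbf X$ therefore satisfies

$$\operatorname{tr}\mathbf X=\sum_i\mathbf h_i^H\mathbf X\mathbf h_i\ge r,$$

with equality exactly when $\mathbf X=\mathbf I$. The minimum of $\mathcal R_K$ is attained, so $\beta(\mathcal R_K)>r=\beta(\mathcal Q_r)$ for $K<r$. Now apply (1).

*Upper bound in (ii).* Let $\mathbf X$ solve $\mathcal Q_r$. As in [14], draw the columns of $\mathbf W$ independently from $\mathcal{CN}(\mathbf 0,\mathbf X/K)$. Put $s_i=\mathbf h_i^H\mathbf X\mathbf h_i\ge c_i$. The vector $g_i/\sqrt{s_i}$ has i.i.d. $\mathcal{CN}(0,1/K)$ taps, so its density is at most $(K/\pi)^K$.

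Chern and Vaaler [5] proved that $\{g\in\mathbb C^K:m(g)\le1\}$ has Lebesgue volume $\pi^KK^K/(K!)^2$. By homogeneity,

$$\Pr\big(m(g_i)^2\le xs_i\big)\le\frac{x^KK^{2K}}{(K!)^2}\le(e^2x)^K.$$

Take $x=e^{-2}(4M)^{-1/K}$. With probability at least $3/4$, Claim 1 gives $d(g_i)^2\ge xc_i$ for all $i$. By Markov's inequality, $\|\mathbf W\|_F^2\le2\operatorname{tr}\mathbf X$ with probability at least $1/2$. When both events occur, $\mathbf W/\sqrt x$ is feasible and has power ratio at most $2/x\le60M^{1/K}$.

*Part (iii).* Use the same $\mathbf W$. Each $\|g_i\|^2/s_i$ is the mean of $K$ independent unit exponentials. Diagonalizing $\mathbf X$ shows that $\|\mathbf W\|_F^2/\operatorname{tr}\mathbf X$ is a convex combination of such means, so by Jensen's inequality it obeys the same Chernoff bound.

For $C_2$ large enough, these bounds and Claim 2 show that, with positive probability,

$$d(g_i)^2=\|g_i\|^2\ge(1-\varepsilon/4)c_i\ \text{ for all }i,\qquad\|\mathbf W\|_F^2\le(1+\varepsilon/4)\operatorname{tr}\mathbf X.$$

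After rescaling, the ratio is at most $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$.

*Lower bound in (ii).* Let $R=\lfloor M^{1/(2K)}/50\rfloor$. If $R<3$, the bound follows from $\rho\ge1$. Otherwise set $N=K+1$. Introduce a user for every Gaussian-integer vector $\mathbf h\in\mathbb C^N$ that has a coordinate in $\{R,2R,3R,\dots\}$ and satisfies

$$\tfrac12R\sqrt N\le\|\mathbf h\|\le3R\sqrt N.$$

Give every user the target $R^2N/4$. Then $\mathbf I$ is feasible, so $\beta(\mathcal Q_r)\le N$.

There are at most $3N^{3/2}\le9^K$ choices for the position and value of the distinguished coordinate. Unit cubes centered at the possible values of the other coordinates are disjoint and lie in a ball of radius $4R\sqrt N$ in $\mathbb R^{2K}$. The number of users is therefore at most

$$9^K\frac{(16\pi R^2N)^K}{K!}\le(288\pi eR^2)^K\le(50R)^{2K}\le M.$$

Let $\mathbf X$ be feasible for $\mathcal R_K$. It has a null vector $\mathbf y$ of norm $R\sqrt N$, and some coordinate of $\mathbf y$ has modulus at least $R$. Multiply $\mathbf y$ by a scalar of modulus in $[1,2)$ to make that coordinate a positive multiple of $R$.

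Round all real and imaginary parts to adjacent integers, independently and without bias, obtaining $\mathbf h=\mathbf y+\boldsymbol\xi$. The distinguished coordinate is unchanged and $\|\boldsymbol\xi\|\le\sqrt{2N}$. Since $R\ge3$, the vector $\mathbf h$ is always a user. Hence

$$\frac{R^2N}{4}\le\mathbb E\,\mathbf h^H\mathbf X\mathbf h=\sum_nX_{nn}\mathbb E|\xi_n|^2\le\tfrac12\operatorname{tr}\mathbf X.$$

By (1), $\rho(M,K)\ge R^2/2\ge M^{1/K}/20000$. □

## Appendix III: Proof of Claim 5

Throughout, $n=L-1$. We begin with an inequality for polynomials.

**Claim 6:** If $p$ has degree at most $n$ and $\int\ln^+|p|\le J$, then

$$\ln|p(1)|\le\sqrt{2nJ+4J^2}.$$

*Proof:* Assume $p(1)\ne0$. Parametrize the circle by $\zeta(x)=(1+jx)/(1-jx)$, so that normalized arc length is $dx/(\pi(1+x^2))$. With $y=1/x$,

$$p(\zeta(x))=\frac{S(y)}{(y-j)^n},$$

where $S$ is a polynomial of degree $n$ with leading coefficient $p(1)$.

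Fix $b>0$, and let $y=(\cos\varphi)/b$ with $\varphi$ uniform on $(0,\pi)$. Jensen's formula applied to $z^2-2by_0z+1$ gives

$$\mathbb E\ln|y-y_0|\ge\ln\frac1{2b}\quad(y_0\in\mathbb C),\qquad\mathbb E\ln|y-j|=\ln\frac{b+\sqrt{1+b^2}}{2b}.$$

Factoring $S$ and using $\ln(b+\sqrt{1+b^2})\le b$, we obtain

$$\ln|p(1)|\le nb+\mathbb E\ln^+|p(\zeta(b/\cos\varphi))|.\tag{7}$$

Now take $b$ uniform on $(0,a)$, independently of $\varphi$. The density of $x=b/\cos\varphi$ is

$$\frac1{\pi a}\int_0^{\pi/2}\cos\varphi\ \mathbf 1\{|x|\cos\varphi<a\}\,d\varphi=\frac{1-\sqrt{(1-a^2/x^2)_+}}{\pi a}.$$

This is at most

$$\frac{\min(1,a^2/x^2)}{\pi a}\le\frac{a+1/a}{\pi(1+x^2)}.$$

Averaging (7) therefore gives $\ln|p(1)|\le na/2+(a+1/a)J$. Minimizing over $a>0$ finishes the proof. □

*Proof of Claim 5(i).* Let $g\ne0$, let $v$ be an error sequence shifted so that $|v_0|\ge1$, and put $\eta=\|vg\|$. Rotating the variable in both polynomials preserves $\eta$ and the moduli of all coefficients. We may thus assume $|g(1)|\ge\|g\|$.

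For $|z|<1$, let $\Omega(z)=2D/(1-|z|^2)$. The coefficient bound gives $|v(z)|\le\Omega(z)$, and the Cauchy–Schwarz inequality gives $|v(z)g(z)|\le\eta\,\Omega(z)$. Hence

$$\ln^+\frac{|g(z)|}{\eta}\le\ln\Omega(z)-\ln|v(z)|.\tag{8}$$

Let $t$ attain the minimum defining $J$. On the circle $z=t+(1-t)\zeta$, $|\zeta|=1$, we have

$$1-|z|^2=t(1-t)|1-\zeta|^2.$$

The point $z=0$ corresponds to $\zeta_0=-t/(1-t)$, whose Poisson kernel $P(\zeta)$ is at least $1-2t$. Integrating over $\zeta$, subharmonicity gives $\int P\ln|v|\ge\ln|v_0|\ge0$. Also $\int P\ln|1-\zeta|=\ln|1-\zeta_0|$, so

$$\int P\ln\Omega=\ln\frac{2D(1-t)}t\le\ln\frac{2D}t.$$

By (8), the polynomial $p(\zeta)=g(t+(1-t)\zeta)/\eta$ satisfies $\int\ln^+|p|\le J$. Since $|p(1)|\ge\|g\|/\eta$, Claim 6 yields

$$\eta\ge\|g\|\exp\big(-\sqrt{2nJ+4J^2}\big).$$

Taking the infimum over $v$ proves (i). □

*Proof of Claim 5(ii).* Fix $\lambda$ with $\kappa<\lambda<\sqrt{\ln q}$, and put $\tau=\lambda/\sqrt n$. We use the Dolph–Chebyshev pulse

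$$p(e^{j\theta})=e^{jn\theta/2}\,T_n\big(\cosh\tau\cos(\theta/2)\big),\qquad|\theta|\le\pi,$$

where $T_n$ is the Chebyshev polynomial. By the parity of $T_n$, this is a polynomial of degree $n$ in $e^{j\theta}$. Since $p(1)=\cosh(n\tau)$,

$$\|p\|\ge\frac{e^{\lambda\sqrt n}}{2\sqrt L}.\tag{9}$$

Where the argument of $T_n$ is at most one, $|p|\le1$. Elsewhere, write it as $\cosh y$ with $0<y\le\tau$, so that $|p|\le e^{ny}$. Then

$$\frac{\theta^2}8\le-\ln\cos(\theta/2)=\int_y^\tau\tanh s\,ds\le\frac{\tau^2-y^2}2.$$

In both cases,

$$|p(e^{j\theta})|\le e^{\Gamma(\theta)},\qquad\Gamma(\theta):=n\sqrt{(\tau^2-\theta^2/4)_+}.$$

The function $\Gamma$ is unimodal, with maximum $\lambda\sqrt n$ and $\int_{-\pi}^{\pi}\Gamma(\theta)\,d\theta=\pi\lambda^2$.

Consider all $q^B$ symbol blocks of length $B=L^2$. Translate the constellation to contain zero, which leaves differences unchanged. Each block's polynomial then has modulus at most $BD$ on the circle.

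Let $\theta_k\in(-\pi,\pi]$ be the $B+n$ DFT frequencies. Only $O(B/\sqrt L)$ of them lie in the passband $|\theta|<2\tau$. At each passband frequency, cover the disc of radius $BD$ with at most $(3BD)^2e^{2\Gamma(\theta_k)}$ disjoint squares of side $e^{-\Gamma(\theta_k)}$. Label each block by the squares containing its values. Comparing the sum of $\Gamma$ with its integral, the logarithm of the number of labels is at most

$$2\sum_k\Gamma(\theta_k)+O\Big(\frac{B\ln L}{\sqrt L}\Big)\le(B+n)\lambda^2+2\lambda\sqrt n+o(B).$$

For large $L$ this is less than $B\ln q$, so two distinct blocks share a label. Let $v$ be their difference.

At passband frequencies $|vp|\le\sqrt2$, and at the other DFT frequencies $|vp|\le BD$. The product $vp$ has degree less than $B+n$, so Parseval's identity gives $\|vp\|\le BD$. By the Cauchy–Schwarz inequality,

$$\max_{|z|=1}|vp|\le\sqrt{B+n}\,BD\le2DL^3.$$

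Set $g=p/\|p\|$. By (9),

$$\max_{|z|=1}|vg|\le4DL^{7/2}e^{-\lambda\sqrt{L-1}}\le e^{-\kappa\sqrt L}$$

for all sufficiently large $L$. □
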